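\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Ez}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{Sparse Maximum Likelihood Needs Quadratically Many Samples\\ to Learn Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

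\begin{document}
\maketitle

\begin{abstract}
Wu, Sanghavi and Dimakis showed that maximizing the \emph{conditional} likelihood of each variable under an $\ell_1$ constraint learns every bounded-width Ising model on $n$ variables from $O(\ln n)$ samples. We ask whether maximizing the \emph{joint} likelihood under the same constraints does as well, if computation is free. It does exponentially worse. For every width bound $\lambda>1$, the number of samples it needs to estimate all edge weights to accuracy $\eps$ is $\Theta(n^2/\eps^2)$. In the worst case, therefore, it estimates a single weight no better than it estimates the entire weight matrix in Frobenius norm. For large constant width, it needs $\Theta(n^2)$ samples to recover a graph of bounded degree, however its output is thresholded. The estimation lower bound also holds for $\ell_1$-regularized maximum likelihood. The cause is long-range order, which allows errors of order $1/\sqrt N$ on $n^2$ unrelated pairs to accumulate on one pair.
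\end{abstract}

\section{Introduction}

The likelihood of a Markov random field contains a partition function that is hard to compute. A standard way around this, due to \citet{Besag75}, is to fit the conditional distribution of each variable given the others. For Ising models this is logistic regression. \citet{WSD19} proved that it needs only one assumption, a bound $\lambda$ on the model width. With the matching $\ell_1$ constraint at each node, it estimates all edge weights to accuracy $\eps$ from $O(\lambda^2e^{12\lambda}\ln(n)/\eps^4)$ samples, and thresholding then recovers the graph.

Conditional likelihood is usually presented as a compromise that gives up statistical efficiency for speed. This paper examines the estimator it stands in for. The models of width at most $\lambda$ form a convex set, described by the same $n$ constraints that \citet{WSD19} impose, and the log-likelihood is concave on this set. \emph{Does its maximizer also learn every model from $O(\ln n)$ samples?} We show that it needs order $n^2$ samples, which is the number of unknown parameters. We work with binary variables, since a negative answer there is a negative answer for pairwise models in general.

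\subsection*{Related Work}

Most comparisons of the two methods favor the joint likelihood. In fixed dimension and at an interior parameter it is asymptotically efficient, while conditional likelihood in general is not \citep{LJ08}. The finite-sample bounds of \citet{BG12} rank them in the same order, and \citet{KHR23} show that local objectives can lose a great deal on multimodal distributions. The known obstacles to using the joint likelihood are computational \citep{BGS14,Mon15}.

Entrywise guarantees with $O(\ln n)$ samples are known for joint estimators in restricted settings (see Table~\ref{tab:comp}). \citet{SW12} obtain one for likelihood-based selection among graphs whose weights are given in advance. When the interaction graph is known, fitting its moments succeeds at high temperature \citep{HKT24} and on chains at every temperature \citep{KG26}, even for quantum systems. Those two proofs bound the row sums of the inverse Fisher information. \citet{CM12} argued that this inverse should stay well behaved even when correlations have long range. Our models show that it need not.

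The closest separation that we know of concerns Gaussian models. There, $\ell_1$-regularized joint likelihood can select the wrong graph when nodewise regression selects the right one \citep{Mei08,RWRY11}. Those examples have fixed size, and their spurious weights tend to zero, so thresholding repairs them. It is also classical that maximum likelihood has a bias of order $1/N$ \citep{CS68}, and that its usual asymptotics can fail in growing dimension \citep{Por88}. One of our two arguments uses a nonasymptotic form of that bias formula.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{5.2cm}|p{5.3cm}|p{3cm}|}
\hline
Estimator & Assumptions & Samples ($N$)\\
\hline
Sparsitron \citep{KM17} & Width $\le\lambda$ & $O(\ln(n/\eps)/\eps^4)$\\
\hline
$\ell_1$-constrained logistic regression \citep{WSD19} & Width $\le\lambda$ & $O(\ln(n)/\eps^4)$\\
\hline
Moment matching \citep{HKT24} & Known graph of bounded degree, high temperature & $O(\ln(n)/\eps^2)$\\
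\hline
Maximum likelihood \citep{KG26} & Known finite-range chain, bounded weights & $O(\ln(n)/\eps^2)$\\
\hline
$\ell_1$-constrained maximum likelihood [{\bf this paper}] & Width $\le\lambda$, where $\lambda>1$ & $\Theta(n^2/\eps^2)$\\
\hline
\end{tabular}
\caption{Samples needed to estimate every edge weight to accuracy $\eps$ with constant probability. Factors that depend only on the width, degree or temperature are omitted.}
\label{tab:comp}
\end{table}

\subsection*{Our Contributions}

\begin{itemize}
\item For every $\lambda>1$ we determine the sample complexity of width-constrained maximum likelihood, in both $n$ and $\eps$ (Theorem~\ref{thm:main}). The upper bound is a standard consequence of strong convexity. The new part is that this bound cannot be improved, even for one specified weight.
\item We show that quadratically many samples are needed for graph recovery, even when the graph has bounded degree and its weights are bounded away from zero (Theorem~\ref{thm:graph}). Such a model has only $O(n)$ nonzero parameters.
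\item We prove the estimation lower bound for $\ell_1$-regularized maximum likelihood as well (Theorem~\ref{thm:pen}).
\end{itemize}

{\bf Notation.} A \emph{quadratic} is a function $q(x)=q_\emptyset+\sum_iq_ix_i+\sum_{i<j}q_{ij}x_ix_j$ on $\{-1,1\}^n$. We put $q_{ji}=q_{ij}$ and $\lambda(q)=\max_i(|q_i|+\sum_{j\ne i}|q_{ij}|)$. For $S\subseteq[n]$, $\partial_SF$ is the derivative of the multilinear expansion of $F$ in the variables of $S$. We write $\E$ for expectation under the model, $\Eh$ for the average over the samples, and $\Ez$ for expectation over the draw of the samples. The inner product is $\ip{F,F'}=\E[FF']$, $\norm{\cdot}_r$ is the $L^r$ norm under the model, and $\norm{\cdot}=\norm{\cdot}_2$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\lambda$ unless we say otherwise.

\section{Main results}

\subsection{Estimating the edge weights}

\begin{definition}
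For a symmetric $A\in\R^{n\times n}$ with zero diagonal and $\theta\in\R^n$, the Ising model $\D(A,\theta)$ gives $z\in\{-1,1\}^n$ probability
\[
P_{A,\theta}(z)\propto\exp\Big(\sum_{i<j}A_{ij}z_iz_j+\sum_i\theta_iz_i\Big).
\]
Its edges are the pairs with $A_{ij}\neq0$. Its width is $\lambda(A,\theta)=\max_i(\sum_j|A_{ij}|+|\theta_i|)$, and $\eta(A,\theta)$ is the smallest value of $|A_{ij}|$ over its edges.
\end{definition}

Given i.i.d.\ samples $z^1,\dots,z^N$ and a bound $\lambda$ on the width, the estimator we study is
\begin{equation}
(\hat A,\hat\theta)=\argmax_{A',\theta'}\ \frac1N\sum_{k=1}^N\ln P_{A',\theta'}(z^k)
\qquad\text{s.t. }\lambda(A',\theta')\le\lambda. \label{eq:mle}
\end{equation}
The objective is strictly concave and the feasible set is compact and convex, so the maximizer exists and is unique.

\begin{theorem}\label{thm:main}
Fix $\lambda>1$.
\begin{enumerate}
\item[(a)] For every model of width at most $\lambda$ and every $N$, $\Ez\sum_{i<j}(\hat A_{ij}-A_{ij})^2\le Cn^2/N$.
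\item[(b)] For every $n\ge C$ there is an $n$-variable model of width exactly $\lambda$, and a pair $(p,p')$ with $A_{pp'}=0$, such that for every $N\ge Cn^2$, with probability at least $0.9$,
\[
\hat A_{pp'}\ge c\,n/\sqrt N .
\]
\end{enumerate}
\end{theorem}

By the \emph{sample complexity} of an estimator we mean the least $N_0$ such that, for all $N\ge N_0$ and all models in the class, it succeeds with probability at least $2/3$.

\begin{corollary}
Let $\lambda>1$, $n\ge C$ and $\eps\le c$. Over the models of width at most $\lambda$, the sample complexity of \eqref{eq:mle} for achieving $\max_{i,j}|\hat A_{ij}-A_{ij}|\le\eps$ is $\Theta(n^2/\eps^2)$.
\end{corollary}

{\bf Remark (smaller sample sizes).} Part (b) is stated for $N\ge Cn^2$. For smaller $N$, apply it with $\lfloor\sqrt{N/C}\rfloor$ variables. It follows that for all $n$ and $N$ above a constant, the worst-case entrywise error over models with at most $n$ variables has order $\min(1,n/\sqrt N)$.

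\subsection{Recovering graphs of bounded degree}

The model in Theorem~\ref{thm:main}(b) has many weights of order $1/n$. Excluding such weights does not remove the quadratic dependence on $n$.

\begin{theorem}\label{thm:graph}
There are absolute constants $\lambda_0$ and $d_0$ such that the following holds for $\lambda\ge\lambda_0$, $0<\eta\le c$ and $n\ge C/\eta$. There is an $n$-variable model with degree at most $d_0$, width at most $\lambda$ and $\eta(A,\theta)=\eta$, which has an edge $(s,s')$ and a non-edge $(p,p')$ such that for every $N$ with $Cn^2\le N\le cn^2/\eta$, with probability at least $0.9$,
\[
|\hat A_{pp'}|>|\hat A_{ss'}| .
\]
In particular, no threshold applied to $|\hat A|$ returns the dependency graph.
\end{theorem}

\begin{corollary}
Fix $\lambda\ge\lambda_0$ and a sufficiently small $\eta>0$. Over the models with width at most $\lambda$ and minimum edge weight at least $\eta$, solving \eqref{eq:mle} and thresholding at $\eta/2$ has sample complexity $\Theta(n^2)$ for graph recovery.
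\end{corollary}

The upper bound here is Theorem~\ref{thm:main}(a). Our bounds, $\Omega(n^2/\eta)$ and $O(n^2/\eta^2)$, do not match in $\eta$.

\subsection{Regularized maximum likelihood}

One can also replace the constraint by a penalty, as in \citet{LGK07}:
\begin{equation}
(\tilde A,\tilde\theta)=\argmax_{A',\theta'}\ \frac1N\sum_{k=1}^N\ln P_{A',\theta'}(z^k)-\tau\sum_{i<j}|A'_{ij}|. \label{eq:pen}
\end{equation}

\begin{theorem}\label{thm:pen}
For the model of Theorem~\ref{thm:main}(b) and any $\tau$ with $N^{-1/2}\le\tau\le c/n$, with probability at least $0.9$ the maximizer in \eqref{eq:pen} exists and satisfies $\tilde A_{pp'}\ge c\,n\tau$.
\end{theorem}

With the usual choice $\tau\asymp\sqrt{\ln(n)/N}$, the sample complexity is therefore $\Omega(n^2\ln(n)/\eps^2)$.

\section{Analysis}

\subsection{Proof outline}

The lower bounds have three steps.
\begin{enumerate}
\item We build a model containing four ordered ferromagnets. The product $pp'$ is correlated with the product of their four magnetizations. This four-way product is not among the statistics that the likelihood fits.
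\item The effective coupling of the four magnetizations depends on the squares of about $n^2$ small weights. Hence a systematic error in those weights changes the fitted mean of $pp'$. In Theorems~\ref{thm:main} and~\ref{thm:pen} the systematic error is shrinkage. In Theorem~\ref{thm:graph} it is fitted noise.
\item The estimator must reproduce the observed correlations around $p$ and $p'$. It compensates by putting weight on the pair $(p,p')$.
\end{enumerate}
Logistic regression is not affected, because it conditions on the observed magnetizations and never has to model their distribution.

\subsection{Supporting lemmas}\label{sec:lemmas}

Let $P$ be the true model, of width at most $\lambda$, and let $V$ be the space of quadratics with mean zero. For $q\in V$ put
\[
\Lambda(q)=\ln\E e^q,\qquad P_q=e^{q-\Lambda(q)}P,\qquad L(q)=\Eh q-\Lambda(q).
\]
Then $P_q$ is the Ising model obtained by adding the coefficients of $q$ to $(A,\theta)$, and $L(q)$ is its average log-likelihood ratio against $P$. We call a quadratic \emph{feasible} if adding its nonconstant coefficients to $(A,\theta)$ gives width at most $\lambda$. Let $\hat q\in V$ correspond to \eqref{eq:mle}, so that $\hat q_{ij}=\hat A_{ij}-A_{ij}$, and let $Q=P_{\hat q}$. The derivative of $L$ at $\hat q$ is $G(q)=\Eh q-\E_Qq$, and
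\begin{equation}
G(q-\hat q)\le0\qquad\text{for every feasible }q. \label{eq:vi}
\end{equation}

The first lemma is a form of strong convexity. Bounds of this type are known \citep{VMLC16,AAKS21,DDDK21}, and we include a short proof.

\begin{lemma}\label{lem:var}
Every function $F$ satisfies $\sum_{1\le|S|\le2}(\E\,\partial_SF)^2\le4e^{16\lambda}\Var F$. Consequently, every quadratic satisfies
\[
|q|^2:=\sum_{i<j}q_{ij}^2+\frac1n\sum_iq_i^2\le C\Var q,
\qquad \norm{q-\E q}_\infty\le Cn\sqrt{\Var q}.
\]
\end{lemma}

Let $K(x,z)$ be the reproducing kernel of $V$, so that $\ip{K(\cdot,z),q}=q(z)$ for $q\in V$. Define
\[
g=\frac1N\sum_{k=1}^NK(\cdot,z^k)\in V,\qquad \delta=\frac{n}{\sqrt N}.
\]
Then $\Eh q=\ip{1+g,q}$ for every quadratic $q$. One can view $g$ as one Newton step for the unconstrained likelihood, started at the truth.

\begin{lemma}\label{lem:g}
Suppose that $\delta\le1$.
\begin{enumerate}
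\item[(a)] For $q\in V$, $\Ez\ip{g,q}^2=\norm q^2/N$ and $\Ez\ip{g,q}^4\le C\norm q^4/N^2$.
\item[(b)] For a symmetric operator $T$ on $V$, the random variable $\ip{g,Tg}$ has mean $\tr(T)/N$ and variance at most $C\tr(T^2)/N^2$.
\item[(c)] With probability at least $0.99$, $\lambda(g)\le C\delta$ and $\E e^{|g(X)|/\delta}\le C$. In particular $\norm g\le C\delta$.
\end{enumerate}
\end{lemma}

The next lemma shows that the bias formula of \citet{CS68} holds for \eqref{eq:mle} once $N$ is a large multiple of the number of parameters.

\begin{lemma}\label{lem:bias}
Suppose that $P$ has width at most $\lambda-1$ and that $\norm q_4\le C_0\norm q$ for all quadratics. Let $f\in V$ have coefficients whose absolute values sum to at most $C_0$. If $\delta\le c$, then with probability at least $0.95$,
\[
\ip{f,\hat q}=-\frac{\E[f(X)K(X,X)]}{2N}+O(\delta^3+\delta/n).
\]
The constants depend only on $\lambda$ and $C_0$.
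\end{lemma}

We now describe the models. A \emph{hub} is an Ising model with zero field on spins indexed by $0,1,\dots,m$.

\begin{definition}\label{def:block}
Given a hub and weights $w>0$, $w'\ge0$, a \emph{block} is generated as follows, with fresh randomness for each draw.
\begin{enumerate}
\item Draw $a$ and $b$ independently from the hub.
\item For $i=1,\dots,m$, draw a spin $u_i$ with probability proportional to $e^{wu_i(a_i+b_i)}$, and then a spin $v_i$ with probability proportional to $e^{w'v_iu_i}$.
\item Draw a spin $p$ with probability proportional to $e^{wp(a_0+b_0+1)}$.
\end{enumerate}
The \emph{base model} $P_0$ consists of two independent blocks and an independent remainder of $O(1)$ spins, which brings the total to $n$. Variables of the second block carry a prime. The remainder is uniform, except that it may contain one edge of weight at most $1$.
\end{definition}

Each normalizing factor above depends on at most two spins, so its logarithm is a quadratic. Thus $P_0$ is an Ising model. The row of a hub spin has $\ell_1$ norm at most the hub's width plus $3w$. The rows of $u_i$, $v_i$ and $p$ have norms $2w+w'$, $w'$ and $3w$, fields included.

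Put $\alpha=\frac12\tanh2w$ and $e_i=u_i-\alpha(a_i+b_i)$ for $i\ge1$. Then
\begin{equation}
\E_0[e_i\mid a,b]=0,\qquad \E_0[e_i^2\mid a,b]=1-2\alpha^2(1+a_ib_i), \label{eq:resid}
\end{equation}
where $\E_0$ denotes expectation under $P_0$. Also $\E_0[p\mid a,b]=\ell(a_0,b_0)+\vartheta a_0b_0$, where $\ell$ is affine and $\vartheta=\frac14(\tanh3w-3\tanh w)<0$. Define
\[
e_0=p-\ell(a_0,b_0),\qquad \phi=\frac{e_0}{\E_0e_0^2},\qquad f=\phi\phi',\qquad Y=\frac1{\sqrt m}\sum_{i=1}^me_i .
\]
The quadratic $f$ has bounded coefficients and involves only $p,a_0,b_0,p',a_0',b_0'$.

\begin{lemma}\label{lem:base}
There is $c_w>0$, depending only on $w$, such that the following holds with $\gamma_i=c_w(\E_0a_0a_i)^2$.
\begin{enumerate}
\item[(a)] $\E_0[fq]=q_{pp'}$ for every quadratic $q$.
\item[(b)] If all $\gamma_i$ equal $\gamma$, then $\E_0[fYY'q]=\gamma^2\,\E_0[YY'q]$ for every quadratic $q$.
\item[(c)] The kernel of $P_0$ satisfies $\E_0[f(X)K(X,X)]=\big(\sum_{i=1}^m\gamma_i+O_w(1)\big)^2$.
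\end{enumerate}
\end{lemma}

It remains to find hubs that have long-range order and on which quadratics have comparable moments. In the next two lemmas $m$ is large and the norms are taken under $P_0$.

\begin{lemma}\label{lem:cw}
Let the hub be the Curie--Weiss model with all weights equal to $\beta/(m+1)$, where $\beta>1$. Then $\E_0a_0a_i\ge c$, and $\norm q_r\le Cr\norm q$ for all quadratics $q$ and all $r\ge2$. The constants depend only on $\beta$, $w$ and an upper bound on $w'$.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $w=1$ and $w'=0$. For every large even $m$ there is a hub of degree $d$ with all edge weights equal to $\beta$, such that $\E_0a_0a_i\ge1/2$ and $\norm q_4\le C\norm q$ for all quadratics $q$. Here $d$, $\beta$ and $C$ are absolute constants.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:basic} to~\ref{app:hubs}.

\subsection{Proof sketches}

Complete proofs of the theorems are in Appendices~\ref{app:main} and~\ref{app:graph}.

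{\bf Proof sketch of Theorems~\ref{thm:main}(b) and~\ref{thm:pen}.} We couple the two blocks by $B=tYY'$ for a small constant $t$, and choose $w'$ so that the rows of the $u_i$ are exactly tight. By Lemma~\ref{lem:base}, $q_{pp'}=\ip{f-\gamma^2B,q}+O(t^2)\norm q$. So the row of the inverse Fisher information indexed by $(p,p')$ has about $n^2$ entries of size $1/n$, with signs opposite to those of the true weights. The Newton step $g$ is at distance $\Omega(\delta)$ from the feasible set, and becomes feasible if $B$ is shrunk by a fraction $O(\delta/t)$. By \eqref{eq:vi}, these two facts force $\ip{g-\hat q,B}\ge ct\delta$, whereas $\ip{g-\hat q,f}=O(\delta^2)$. A penalty shrinks $B$ directly.

{\bf Proof sketch of Theorem~\ref{thm:graph}.} We use $P_0$ itself, with the hub of Lemma~\ref{lem:exp}. Lemmas~\ref{lem:bias} and~\ref{lem:base}(c) give $\hat A_{pp'}\le-c\delta^2$, although $p$ and $p'$ lie in different connected components. An isolated edge of weight $\eta$ is estimated with much smaller error.

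\section{Conclusion}

For Ising models of bounded width, conditioning is the source of the logarithmic sample complexity of $\ell_1$-constrained logistic regression as well as of its speed. Under the same constraints, the joint likelihood needs $\Theta(n^2/\eps^2)$ samples for every $\lambda>1$. Our construction needs long-range order, and we do not know the answer for $\lambda\le1$. The dependence on $\eta$ in graph recovery, and on the alphabet size in non-binary models, also remains open.

\appendix

\section{Proof of Lemma~\ref{lem:var} and Lemma~\ref{lem:g}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We divide by conditional probabilities, in the spirit of interaction screening \citep{VMLC16}. Write $P\propto e^H$, let $\chi_S=\prod_{i\in S}x_i$, and let $x^R$ be $x$ with the spins in $R$ flipped. For $1\le|S|\le2$ define
\[
\psi_S(x)=\frac{\chi_S(x)}{2^{|S|}P(x_S\mid x_{-S})}=\chi_S(x)\,2^{-|S|}\sum_{R\subseteq S}e^{H(x^R)-H(x)} .
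\]
Conditioning on $x_{-S}$ gives $\ip{\psi_S,F}=\E\,\partial_SF$ for every $F$. In particular $\E\psi_S=0$.

For $F=\sum_RF_R\chi_R$, let $[F]=\sum_R2^{|R|}|F_R|$. This norm is submultiplicative. For $|R|\le2$, the function $H(x^R)-H(x)$ is a quadratic whose coefficients have absolute sum at most $4\lambda$. Hence $[\psi_S]\le4e^{16\lambda}$, and
\[
\sum_{S'}|\ip{\psi_S,\psi_{S'}}|\le\sum_{S'}\norm{\partial_{S'}\psi_S}_\infty\le[\psi_S]\le4e^{16\lambda}.
\]
So the Gram matrix of the $\psi_S$ has operator norm at most $4e^{16\lambda}$. This gives the first claim.

For a quadratic, $\E\,\partial_{\{i,j\}}q=q_{ij}$ and
\begin{equation}
q_i=\E\,\partial_iq-\sum_{j\ne i}q_{ij}\E x_j. \label{eq:field}
\end{equation}
Cauchy--Schwarz now gives $|q|^2\le C\Var q$, and also $\norm{q-\E q}_\infty\le3n|q|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
(a) We have $\ip{g,q}=\Eh q$, an average of i.i.d.\ centered variables. Its second moment is $\norm q^2/N$. Its fourth moment is at most $3\norm q^4/N^2+\norm q_\infty^2\norm q^2/N^3$, and $\norm q_\infty^2\le CN\norm q^2$ by Lemma~\ref{lem:var}.

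(b) Write $K_z=K(\cdot,z)$. For $z\sim P$, this is a random element of $V$ with mean zero and identity covariance. Lemma~\ref{lem:var} gives $\norm{K_z}^2=K(z,z)\le Cn^2$. Expand $\ip{g,Tg}$ as a double sum over the samples. The mean is $\tr(T)/N$. The diagonal and off-diagonal parts are uncorrelated, so the variance is at most
\[
\frac{2\tr(T^2)}{N^2}+\frac{\Ez\ip{K_z,TK_z}^2}{N^3}\le\frac{2\tr(T^2)}{N^2}+\frac{Cn^2\tr(T^2)}{N^3}.
\]

(c) Fix $i$ and define $T_i$ by $\ip{q,T_iq}=\sum_{S\ni i,\,|S|\le2}(\E\,\partial_Sq)^2$. It has rank at most $n$, and operator norm at most $C$ by Lemma~\ref{lem:var}. By (b) and Chebyshev's inequality, for a large constant $C'$ the event $\ip{g,T_ig}>C'n/N$ has probability at most $1/(200n)$. Outside the union of these $n$ events, \eqref{eq:field} gives
\[
\lambda(g)\le2\sqrt n\,\max_i\ip{g,T_ig}^{1/2}\le C\delta .
\]
For fixed $x$, the variable $g(x)/\delta$ is a sum of independent centered terms. Each is bounded by $Cn^2/(N\delta)\le C$, and their total variance is $K(x,x)/(N\delta^2)\le C$. Hence $\Ez e^{|g(x)|/\delta}\le C$. Average over $x\sim P$ and apply Markov's inequality.
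\end{proof}

\section{Proof of Lemma~\ref{lem:bias}}

Define $T$ on $V$ by $\ip{q,Tq}=\E[fq^2]$. Then $\tr T=\E[f(X)K(X,X)]$ and $\tr(T^2)\le\norm f_\infty^2\dim V\le Cn^2$. By Lemma~\ref{lem:g}, with probability at least $0.95$ the conclusion of part (c) of that lemma holds, and
\begin{equation}
\ip{f,g}=O(\delta/n),\qquad \E[fg^2]=\tr(T)/N+O(\delta^2/n). \label{eq:conc}
\end{equation}
We work on this event. For small $\delta$ and a small constant $c_1$, the quadratics $g$ and $g\pm c_1f$ are feasible. Let $\rho=dP_g/dP$. Since $\E e^{|g(X)|/\delta}\le C$, Taylor's theorem gives
\begin{equation}
\norm{\rho-1}\le C\delta,\qquad \norm{\rho-1-g}\le C\delta^2,\qquad
\norm{\rho-1-g-\tfrac12(g^2-\E g^2)}\le C\delta^3. \label{eq:rho}
\end{equation}

\emph{Step 1: $\hat q$ is close to $g$.} Let $h=\ln(dQ/dP_g)$, which equals $\hat q-g$ plus a constant. Let
\[
\kappa=-\E[\rho h]=\E[\rho(e^h-1-h)]\ge0 .
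\]
Since $g$ is feasible, $\Eh h=L(\hat q)-L(g)\ge0$. Therefore
\begin{equation}
\kappa\le\Eh h-\E[\rho h]=\ip{1+g-\rho,h}\le C\delta^2\norm h. \label{eq:kl}
\end{equation}
By the fourth moment assumption and the Paley--Zygmund inequality, $|h(X)|\ge\norm h/2$ with probability at least $c$. By \eqref{eq:rho}, $\rho(X)<1/2$ with probability at most $C\delta^2$. Since $e^y-1-y\ge\frac13\min(y^2,|y|)$, we get $\kappa\ge c\min(\norm h^2,\norm h)$ for small $\delta$. Comparing with \eqref{eq:kl} gives $\norm h\le C\delta^2$ and $\kappa\le C\delta^4$.

\emph{Step 2: the moment of $f$ is matched.} Apply \eqref{eq:vi} to $g\pm c_1f$, and use $\E_Qh\ge0\ge\E[\rho h]$. This gives
\[
c_1|G(f)|\le G(h)\le\Eh h-\E[\rho h]\le C\delta^4 .
\]
So $\E_Qf=\ip{f,g}+O(\delta^4)$.

\emph{Step 3: expansion.} The function $f$ is bounded and centered. By \eqref{eq:rho} and Step 1,
\[
\E_Qf=\E[f\rho]+\E[f\rho h]+O(\kappa)=\ip{f,g}+\tfrac12\E[fg^2]+\ip{f,\hat q-g}+O(\delta^3).
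\]
With Step 2 this yields $\ip{f,\hat q}=\ip{f,g}-\frac12\E[fg^2]+O(\delta^3)$. The lemma follows from \eqref{eq:conc}. \qed

\section{Proof of Lemma~\ref{lem:base}}

Put $o_i=v_i-u_i\tanh w'$. The space of centered affine functions of one block is the orthogonal direct sum of the span of the $a_i$, the span of the $b_i$, and the lines spanned by $e_0,e_1,\dots,e_m,o_1,\dots,o_m$. To see this, note that for $i\ge1$ the residuals $e_i$ and $o_i$ have conditional mean zero given everything drawn before them. Moreover, the conditional mean of $e_0$ given all other spins is $\vartheta a_0b_0$. This is orthogonal to every function of $a$ alone and to every function of $b$ alone, because $a$ and $b$ are independent and centered. It follows that $\E_0\phi=0$, $\E_0[\phi p]=1$, and $\phi$ is orthogonal to every other spin.

By \eqref{eq:resid}, for $i\ge1$,
\begin{equation}
\frac{\E_0[\phi e_i^2]}{\E_0e_i^2}=\frac{-2\alpha^2\vartheta}{(1-2\alpha^2)\,\E_0e_0^2}\,(\E_0a_0a_i)^2=\gamma_i . \label{eq:gamma}
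\end{equation}
This defines $c_w$. It depends only on $w$, because $(a_0,b_0)$ is uniform.

(a) A monomial that misses one of the two blocks is orthogonal to $f$. For a monomial with one spin in each block, the expectation factorizes.

(b) Given $a$, $b$ and $p$, both $Y$ and $\phi Y$ have mean zero. Both are also orthogonal to the $o_i$. By \eqref{eq:gamma}, $\E_0[\phi Ye_i]=\gamma\,\E_0[Ye_i]$ for $i\ge1$. So $\phi Y$ and $\gamma Y$ are centered and have the same inner product with every affine function of the block. Now consider the monomials of $q$ as in (a).

(c) The model has three independent parts, namely the two blocks and the remainder. So $V$ is the orthogonal sum of the centered quadratics of each part and the tensor products of the centered affine functions of two different parts. Let $K_j$ and $k_j$ be the diagonals of the reproducing kernels of the centered quadratics and the centered affine functions of part $j$. Then
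\begin{equation}
K(x,x)=K_1+K_2+K_3+k_1k_2+k_1k_3+k_2k_3 . \label{eq:K}
\end{equation}
Only $k_1k_2$ depends on both blocks, so $\E_0[fK]=(\E_0[\phi k_1])^2$. By the decomposition above, $k_1$ is the sum of a function of $a$, a function of $b$, and
\[
\sum_{i=0}^m\frac{e_i^2}{\E_0e_i^2}+\sum_{i=1}^m\frac{o_i^2}{\E_0o_i^2}.
\]
The first two functions are orthogonal to $\phi$. So is each $o_i^2$, which is independent of $(a,b,p)$. The term of $e_0$ contributes $O_w(1)$, and the term of $e_i$ contributes $\gamma_i$. \qed

\section{Proof of Lemma~\ref{lem:cw} and Lemma~\ref{lem:exp}}\label{app:hubs}

Replacing $p$, $p'$ and the remainder by independent uniform spins changes every probability by a bounded factor. So it suffices to prove the moment bounds after this replacement. Write $M=m+1$. Both proofs use the following standard inequality.

\begin{fact}\label{fact:chaos}
Let $\xi$ be a centered random vector with entries in $[-2,2]$, made up of independent groups of at most four coordinates. For $r\ge2$,
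\[
\Big\lVert\sum_i\ell_i\xi_i+\sum_{i<j}\Delta_{ij}(\xi_i\xi_j-\E\xi_i\xi_j)\Big\rVert_r\le Cr\Big(\sum_i\ell_i^2+\sum_{i<j}\Delta_{ij}^2\Big)^{1/2}.
\]
\end{fact}

\begin{proof}
The products within groups give a sum of independent, bounded, centered variables, to which Hoeffding's inequality applies. The rest is affine in each group. Let $\zeta\in[-2,2]^4$ be one group, let $\varepsilon$ be a vector of four uniform signs, and let $\mathbf 1_j$ be the $j$-th basis vector. For convex $F$,
\[
\E F(\zeta)\le\frac14\sum_j\E F(4\zeta_j\mathbf 1_j)\le\frac14\sum_j\E F(8\varepsilon_j\mathbf 1_j)\le\E F(8\varepsilon).
\]
Replace the groups by scaled signs one at a time. Then use hypercontractivity: a polynomial of degree two in uniform signs has $L^r$ norm at most $r-1$ times its $L^2$ norm \citep[Chapter 9]{OD14}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cw}]
By the Hubbard--Stratonovich identity, the hub is a mixture of i.i.d.\ spins with mean $\mu=\tanh y$. Here $y$ has density proportional to $e^{-MJ(y)}$, where $J(y)=y^2/(2\beta)-\ln\cosh y$. For $\beta>1$, $J$ has exactly two minima $\pm y_0\ne0$, both nondegenerate, and it grows quadratically. Thus $J(y)-J(y_0)$ is within constant factors of $(|y|-y_0)^2$ on all of $\R$.

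It follows that $\sqrt M(|y|-y_0)$ is sub-Gaussian and has a bounded density, uniformly in $M$. Hence $\E_0a_0a_i=\E\mu^2\ge c$, and
\begin{equation}
\norm{\mu^2-\E\mu^2}_r\le C\sqrt{r/M},\qquad \norm{\mu^2-\E\mu^2}_2\ge c/\sqrt M. \label{eq:mu}
\end{equation}

Let $\boldsymbol\mu=(\mu_1,\dots,\mu_4)$ collect the mixing variables of the four hubs. Given $\boldsymbol\mu$, the spins fall into independent groups of size at most four, such as $(a_i,b_i,u_i,v_i)$. The conditional mean of each spin is linear in $\boldsymbol\mu$. The conditional mean of a product of two spins is a polynomial of degree at most two in $\boldsymbol\mu$. With $\xi=x-\E[x\mid\boldsymbol\mu]$, we can therefore write
\[
q=\bar q(\boldsymbol\mu)+\sum_i\ell_i(\boldsymbol\mu)\xi_i+\sum_{i<j}q_{ij}\big(\xi_i\xi_j-\E[\xi_i\xi_j\mid\boldsymbol\mu]\big),
\]
where $\bar q=\E[q\mid\boldsymbol\mu]$ has degree at most two and each $\ell_i$ is affine. We bound the $L^r$ norm of each of the three parts by $Cr\norm q$.

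The first part is a combination of multilinear monomials in $\boldsymbol\mu$ and the functions $\mu_j^2-\E\mu_j^2$. These boundedly many functions are orthogonal, because the $\mu_j$ are independent and symmetric. Each has $L^r$ norm at most $Cr$ times its $L^2$ norm, by \eqref{eq:mu} and $\E\mu^2\ge c$. Since $\norm{\bar q}\le\norm q$, the bound follows.

For the third part, use Fact~\ref{fact:chaos} and Lemma~\ref{lem:var}.

By the triangle inequality, the second part now has $L^2$ norm at most $C\norm q$. Consider the event that all $|\mu_j|$ lie in $[c,1-c]$. It has probability at least $1/2$ and is invariant under sign changes of the $\mu_j$. On it, the conditional covariance of $\xi$ is at least $cI$. Averaging over the sign changes shows that the squares of all coefficients of all the $\ell_i$ sum to at most $C\norm q^2$. So $\sum_i\ell_i(\boldsymbol\mu)^2\le C\norm q^2$ for every $\boldsymbol\mu$, and Fact~\ref{fact:chaos} applies.
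\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For a fixed even $d$ and all large $M$, there is a $d$-regular graph on $M$ vertices in which every set $U$ with $|U|\le M/2$ has edge boundary $|\partial U|\ge|U|$ \citep{Bol88}. The hub is the ferromagnet with weight $\beta$ on this graph. We use its polymer representation \citep{JKP20} and the associated birth and death chain \citep{FFG01,CGGPSV21}.

\emph{Step 1: polymers.} A polymer is a connected set $U$ with $|U|<M/2$. Its weight is $\omega_U=e^{-2\beta|\partial U|}$. Two polymers are compatible if they are disjoint and not adjacent. At most $(ed)^j$ connected sets of size $j$ contain a given vertex. So we can fix $\beta$ such that
\begin{equation}
\sum_{U\ni i}e^{|U|}|U|^2\sqrt{\omega_U}\le\frac1{10(d+1)}\qquad\text{for every vertex }i. \label{eq:poly}
\end{equation}
Let $\nu$ give each family of pairwise compatible polymers probability proportional to the product of their weights. Let $W$ be the union of the family. Since $M$ is odd, the hub has a majority sign $\sigma$. Given $\sigma$, the set of minority spins has the law of $W$ conditioned on $|W|<M/2$.

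Under $\nu$, any given polymers are all present with probability at most the product of their weights. Hence $\nu(i\in W)\le1/10$ and $\E_\nu e^{|W|}\le\prod_U(1+e^{|U|}\omega_U)\le e^{M/10}$. This gives
\begin{equation}
\nu(|W|\ge M/2-1)\le e^{1-0.4M}, \label{eq:tail}
\end{equation}
and also $\E_0a_0a_i\ge1/2$ for large $M$.

\emph{Step 2: moments under $\nu$.} Let each present polymer die at rate $1$, and let each polymer compatible with the present ones be born at rate $\omega_U$. This chain is reversible for $\nu$. Define the distance between two families as the total size of the polymers in their symmetric difference, and run two copies with the same clocks.

Suppose the copies differ by one polymer $U$. Its death reduces the distance by $|U|$ at rate $1$. Births incompatible with $U$ increase the expected distance at rate at most $|U|/10$, by \eqref{eq:poly}. By path coupling, expected distances contract at rate at least $1/2$. Such a rate is a lower bound on the spectral gap \citep[Chapters 13 and 14]{LP17}. So for every polynomial $F$ in the vector $\mathbf 1_W$,
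\[
\Var_\nu F\le2\sum_U\omega_U\E_\nu(D_UF)^2,\qquad D_UF=F(\mathbf 1_W+\mathbf 1_U)-F(\mathbf 1_W).
\]

In the rest of this step, norms are under $\nu$. Let $F$ be centered and put $Z=\sum_U\sqrt{\omega_U}\norm{D_UF}_4^2$. Apply the last inequality to $F$ and to $F^2$, using $D_U(F^2)=2FD_UF+(D_UF)^2$. We get $\norm F_4^4\le16Z\norm F_4^2+8Z^2$, so $\norm F_4^2\le17Z$.

For a centered affine $F$, this and \eqref{eq:poly} bound $\norm F_4^2$ by $C$ times the sum of its squared slopes. For a multilinear $F$ of degree two,
\[
D_UF=\sum_{i\in U}\partial_iF+\sum_{\{i,j\}\subseteq U}F_{ij},
\]
and each $\partial_iF$ is affine. Apply the affine bound, Cauchy--Schwarz and \eqref{eq:poly}. For a quadratic $q$ of the hub, evaluated at $a=\sigma(\mathbf 1-2\cdot\mathbf 1_W)$ with $\sigma$ fixed, we obtain
\begin{equation}
\norm q_{L^4(\nu)}^2\le C\Big((\E_\nu q)^2+\sum_i(\E_\nu\partial_iq)^2+\sum_{i<j}q_{ij}^2\Big). \label{eq:nu4}
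\end{equation}

\emph{Step 3: moments under the hub.} Norms are now under the hub. Let $I_\sigma$ indicate that the majority sign is $\sigma$. We have $\partial_i(qI_\sigma)=I_\sigma\partial_iq$ unless the majority has margin one. By \eqref{eq:tail},
\[
\E_\nu\partial_iq=2\,\E\,\partial_i(qI_\sigma)+O(e^{-0.4M}\norm q_\infty),\qquad
\E_\nu q=2\,\E[qI_\sigma]+O(e^{-0.4M}\norm q_\infty).
\]
Apply Lemma~\ref{lem:var} to $qI_\sigma$ and to $q$. It gives $\norm q_\infty\le CM\norm q$, and it bounds the right side of \eqref{eq:nu4} by $C\norm q^2$. The law of the minority set given $\sigma$ has density at most $2$ with respect to $\nu$. So $\norm q_4\le C\norm q$ on one hub.

\emph{Step 4: the whole model.} Suppose that independent vectors $x$ and $y$ each satisfy the bound with constant $C_0$. Then
\[
\norm q_4^2\le C_0^2\norm{\E_yq^2}_{L^2(x)}\le C_0^2\,\E_y\norm q_{L^4(x)}^2\le C_0^4\norm q^2 .
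\]
So the bound holds for the four hubs jointly. Given the hubs, the other spins are independent, their means are linear in the hubs, and their variances are bounded below. Let $\xi_i$ be these spins minus their conditional means. Then $q=\bar q+\sum_i\ell_i\xi_i+\sum_{i<j}q_{ij}\xi_i\xi_j$, where $\bar q$ is quadratic and the $\ell_i$ are affine in the hubs.

Put $R=\bar q^2+\sum_i\ell_i^2+\sum_{i<j}q_{ij}^2$. Orthogonality gives $\E q^2\ge c\,\E R$, and Fact~\ref{fact:chaos} gives $\E q^4\le C\,\E R^2$. Finally $\norm R_2\le C\,\E R$, by the triangle inequality and the bound for the hubs.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:pen}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Each model $P_{y\hat q}$ with $0\le y\le1$ has width at most $\lambda$. By Lemma~\ref{lem:var},
\[
\Lambda(\hat q)=\int_0^1(1-y)\Var_{P_{y\hat q}}(\hat q)\,dy\ge c|\hat q|^2 .
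\]
Put $\zeta_{ij}=(\Eh-\E)x_ix_j$ and $\zeta_i=(\Eh-\E)x_i$. Since $L(\hat q)\ge L(0)=0$,
\[
c|\hat q|^2\le\Eh\hat q\le|\hat q|\Big(\sum_{i<j}\zeta_{ij}^2+n\sum_i\zeta_i^2\Big)^{1/2}.
\]
The sum in parentheses has expectation at most $2n^2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Step 1: the model.} Use the Curie--Weiss hub with $\beta=(1+\lambda)/2$, and a uniform remainder. Let $t\in(0,1/10)$ be a small constant, to be fixed at the end. Until then, no constant depends on $t$. Set
\[
w=\frac{\min(\lambda-1,1)}{10},\qquad w'=\lambda-2w-t(1+2\alpha),\qquad B=tYY',\qquad P\propto e^BP_0 .
\]
The quadratic $B=\frac tm\sum_{i,j\ge1}e_ie_j'$ has no linear terms. It involves only pairs with one spin in each block, and these have weight zero in $P_0$. It adds $t(1+2\alpha)$ to the row norm of each $u_i$ and $u_i'$, and at most $w$ to that of each hub spin. Thus the rows of the $u_i$ and $u_i'$ have norm exactly $\lambda$, all other rows have norm at most $\lambda-w$, and $A_{pp'}=0$. By symmetry and Lemma~\ref{lem:cw}, all $\gamma_i$ equal one number $\gamma\in[c,C]$.

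We have $\E_0B=0$ and $\E_0B^2\le t^2$. By Lemma~\ref{lem:cw} and the exponential series, $dP/dP_0=1+B+O(t^2)$ in $L^2(P_0)$. For small $t$, Cauchy--Schwarz and Lemma~\ref{lem:cw} have two consequences. The $L^2$ norms of a quadratic under $P$ and $P_0$ agree within a factor $2$, and $\norm q_r\le Cr\norm q$ also holds under $P$.

From now on, norms and inner products are under $P$. The exponential series gives
\begin{equation}
\Lambda(q)\ge\norm q^2/4,\qquad \norm{e^{q-\Lambda(q)}-1-q}\le C\norm q^2\qquad(q\in V,\ \norm q\le c). \label{eq:taylor}
\end{equation}
For every quadratic $q$, Lemma~\ref{lem:base}(a,b) gives
\[
\ip{f,q}=\E_0[f(1+B)q]+O(t^2)\norm q=q_{pp'}+\gamma^2\,\E_0[Bq]+O(t^2)\norm q .
\]
By H\"older's inequality with exponents $2,4,4$, we have $\E_0[Bq]=\ip{B,q}+O(t^2)\norm q$. Hence
\begin{equation}
q_{pp'}=\ip{f,q}-\gamma^2\ip{B,q}+O(t^2)\norm q. \label{eq:dual}
\end{equation}

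\emph{Step 2: the random events.} Define
\[
\Phi(q)=\sum_{i\ne j}|q_{u_iu_j}|+\sum_{i=1}^m\sum_x\sign(A_{u_ix})\,q_{u_ix},
\]
where $x$ ranges over the spins other than $u_i$, and $\sign0=0$. Each row $u_i$ is tight and has zero field, and $A_{u_iu_j}=0$. So $\Phi(q)\le0$ for every feasible $q$. By Lemma~\ref{lem:var}, $\Phi$ is $Cn$-Lipschitz on $V$.

We claim that with probability at least $0.9$,
\begin{equation}
\norm g\le C\delta,\qquad \lambda(g)\le C_1\delta,\qquad |g_{pp'}|\le C\delta/n,\qquad \Phi(g)\ge cn\delta. \label{eq:good}
\end{equation}
The first two bounds are Lemma~\ref{lem:g}(c). The third follows from Lemma~\ref{lem:g}(a), since $q\mapsto q_{pp'}$ has norm at most $C$ on $V$. In the same way, the linear part of $\Phi(g)$ is $O(n/\sqrt N)=O(\delta)$ with probability at least $0.99$.

Each functional $q\mapsto q_{u_iu_j}$ has norm at least $1$, as one sees by evaluating it on $u_iu_j-\E u_iu_j$. So the form $\sum_{i<j}q_{u_iu_j}^2$ has trace at least $\binom m2$. Its operator norm is at most $C$ and its rank is at most $n^2$. Lemma~\ref{lem:g}(b), and then Lemma~\ref{lem:g}(a) with Markov's inequality, show that for large $n$ each of the bounds
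\[
\sum_{i<j}g_{u_iu_j}^2\ge\frac{cn^2}{N},\qquad \sum_{i<j}g_{u_iu_j}^4\le\frac{Cn^2}{N^2}
\]
holds with probability at least $0.99$. H\"older's inequality then gives $\sum_{i<j}|g_{u_iu_j}|\ge cn^2/\sqrt N=cn\delta$. This proves the claim. We now assume \eqref{eq:good}.

\emph{Step 3: linearization.} By \eqref{eq:taylor}, $L(q)=\ip{g,q}-\Lambda(q)$ is negative on a sphere of radius $C\delta$. By concavity it is negative outside that sphere, so $\norm{\hat q}\le C\delta$. Put $h=g-\hat q$. By \eqref{eq:taylor} again,
\begin{equation}
G(q)=\ip{h,q}+O(\delta^2)\norm q\qquad\text{for every quadratic }q. \label{eq:lin}
\end{equation}
Since $\Phi(g)\ge cn\delta$ and $\Phi(\hat q)\le0$, we also have $c\delta\le\norm h\le C\delta$.

\emph{Step 4: the estimator shrinks $B$.} Suppose that $C_1\delta\le t$, and let
\[
q^\circ=g-\frac{C_1\delta}{t}B .
\]
The second term lowers the norm of each tight row by at least $C_1\delta$, and raises no row norm. The other rows have slack at least $w$, and $f$ involves none of the tight rows. So for small $\delta$ and a small constant $c_1$, the quadratics $q^\circ$ and $q^\circ\pm c_1f$ are feasible. Note that $\norm{q^\circ-\hat q}\le C\delta$.

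Applying \eqref{eq:vi} and \eqref{eq:lin} to $q^\circ$ gives
\[
\frac{C_1\delta}{t}\ip{h,B}\ge\norm h^2-C\delta^3\ge c\delta^2 ,
\]
so $\ip{h,B}\ge ct\delta$. Applying them to $q^\circ\pm c_1f$ gives $|\ip{h,f}|\le C\delta^2$. By \eqref{eq:dual},
\begin{equation}
\hat A_{pp'}=g_{pp'}-h_{pp'}\ge ct\delta-C(t^2\delta+\delta^2+\delta/n). \label{eq:final}
\end{equation}
Fix $t$ small enough in terms of $\lambda$, and then require $\delta$ and $1/n$ to be small compared with $t$. The right side is then a positive constant multiple of $\delta=n/\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
We use the same model and the event \eqref{eq:good}. Put $\bar\delta=n\tau\ge\delta$. By Lemma~\ref{lem:var}, adding $q\in V$ to the parameters changes the penalty by at most $C\bar\delta\norm q$. As in Step 3, the maximizer therefore exists and corresponds to some $\tilde q\in V$ with $\norm{\tilde q}\le C\bar\delta$. Equation \eqref{eq:lin} holds with $G$ taken at $\tilde q$, with $h=g-\tilde q$, and with $\bar\delta$ in place of $\delta$.

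The optimality condition is now $G(q)=\tau\sum_{i<j}y_{ij}q_{ij}$, where $|y_{ij}|\le1$ and $y_{ij}=\sign\tilde A_{ij}$ whenever $\tilde A_{ij}\ne0$. In particular $|G(f)|\le C\bar\delta/n$. On the support of $B$ we have $A_{ij}=B_{ij}$, so $y_{ij}B_{ij}\ge|B_{ij}|-2|\tilde q_{ij}|$. Therefore
\[
G(B)\ge\tau(tm-Cn\bar\delta)\ge ct\bar\delta
\]
when $\bar\delta$ is small compared with $t$. By \eqref{eq:lin} and \eqref{eq:dual}, inequality \eqref{eq:final} holds for $\tilde A_{pp'}$ with $\bar\delta$ in place of $\delta$. We choose $t$ small enough for both proofs.
\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

Let $P=P_0$, with the hub and weights of Lemma~\ref{lem:exp}. Let the remainder consist of isolated spins and one edge $(s,s')$ of weight $\eta$. The degree and width are bounded by absolute constants $d_0$ and $\lambda_0-1$. All other nonzero weights come from a fixed finite set, so $\eta(A,\theta)=\eta$ for small $\eta$. The spins $p$ and $p'$ lie in different blocks, so $A_{pp'}=0$.

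By Lemma~\ref{lem:base}(a), $\hat A_{pp'}=\ip{f,\hat q}$. By Lemmas~\ref{lem:base}(c) and~\ref{lem:exp}, $\E[fK]\ge cn^2$. Lemma~\ref{lem:bias} therefore gives, with probability at least $0.95$,
\[
\hat A_{pp'}\le-c_2\delta^2+C(\delta^3+\delta/n)
\]
for a constant $c_2>0$.

For the true edge, put $f^\circ=(ss'-\tanh\eta)/(1-\tanh^2\eta)$. Then $\ip{f^\circ,q}=q_{ss'}$ for every quadratic $q$. In \eqref{eq:K}, the functions $K_3$ and $k_3$ are bounded, and $\E(k_1+k_2)\le n$. Hence $\E[f^\circ K]=O(n)$. Lemma~\ref{lem:bias} gives, with probability at least $0.95$,
\[
|\hat A_{ss'}|\le\eta+C(\delta^3+\delta/n).
\]

Choose the constants in the theorem so that $\delta$ is small, $\eta\le c_2\delta^2/4$, and $1/n\le\delta^2$. These three conditions follow from $N\ge Cn^2$, $N\le cn^2/\eta$ and $n\ge C/\eta$. Then $|\hat A_{pp'}|>c_2\delta^2/2>|\hat A_{ss'}|$ with probability at least $0.9$. \qed

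\end{document}
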